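# Regression with Strongly Correlated Data and Unknown Error Bars

Claude

*Autonomous unpublished manuscript*

**Abstract**

*When the error bars are known, regression parameters can generically be recovered without error in the limit of fully correlated noise. We ask how much of this effect remains when the error bars must be inferred from the single record being fitted. For $n$ measurements with correlation length $\delta$, and an error profile with $s\ge1$ derivatives, we prove that the minimax mean square error is of order $\min\{1,\ \delta^{-1}+n^{-1}+\delta^2n^{2-4s}\}$. The effect therefore survives in a window of correlation lengths and disappears in the limit of full correlation. Where the last term is negligible, we also find the exact asymptotic constant.*

## 1 Introduction

Reconstructions of plasma equilibria are fitted to probe signals whose noise can be strongly correlated in space. Motivated by this application, Jones, Finn and Hengartner [1] proved that the variance of the weighted least squares estimator vanishes as the correlations approach unity, provided that the vector of standard deviations lies outside the column space of the design. They discussed this as a possible "free lunch". The estimator uses negative weights to cancel the noise common to all probes, and the cancellation requires exact knowledge of the relative error bars. We ask what can be achieved from one record without that knowledge.

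We use the autocorrelation model of [1, Section 4], with Gaussian noise and a general design:

$$Y_i=X(x_i)^t\beta+\sigma(x_i)Z_i,\qquad x_i=i/n,\quad i=0,\dots,n. \tag{1}$$

Here $X=(X_1,\dots,X_m)^t$ consists of linearly independent $C^\infty$ functions on $[0,1]$, and $Z$ is centered Gaussian with

$$\mathbb E[Z_iZ_j]=\varrho^{|i-j|},\qquad \varrho=e^{-1/(n\delta)},\qquad \delta\ge1 .$$

The profile $\sigma=1/\tau$ is unknown.

With $\sigma$ known and outside the span of the design, the variance is of order $1/\delta$. Our main result is that with $\sigma$ unknown, of Sobolev smoothness $s\ge1$, the best possible mean square error is of order

$$\min\Big\{1,\ \frac1\delta+\frac1n+\frac{\delta^2}{n^{4s-2}}\Big\}. \tag{2}$$

When the third term is negligible we obtain the exact cost of not knowing $\sigma$. It equals the cost of adding independent noise of variance $\sigma(x_i)^2Z_0^2/2$ to each measurement.

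Unknown error bars are often asymptotically free. This was shown for independent errors by Carroll [2] and Robinson [3], and for weakly dependent errors by Harvey and Robinson [4] and Hidalgo [5]. Boswijk [6] obtained a similar conclusion for unit root tests, where the unknown profile multiplies the innovations. In model (1) this adaptivity fails once $\delta$ is comparable to $n$. Estimation of $\sigma$ itself from one correlated record, at fixed correlation length, is treated in [7, 8]. We know of no earlier minimax result for $\beta$ as the correlation length grows.

We borrow three ideas: measuring $\sigma$ through local differences, as in [8]; disguising a rough signal as noise, as done by Wang, Brown, Cai and Levine [9]; and the van Trees inequality, as developed in [10].

Section 2 explains the three terms of (2) in the simplest case. Section 3 proves (2), and Section 4 finds the exact constant and its consequences for the number of probes. Sections 5 and 6 contain extensions and a summary.

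## 2 A simple example

This section is heuristic. Take $X=1$, write $\mu$ for $\beta$, and put $z=Z_0$. At full correlation $Y_i=\mu+z\sigma(x_i)$, and two measurements with different error bars give

$$\mu=\frac{\sigma_2Y_1-\sigma_1Y_2}{\sigma_2-\sigma_1}. \tag{3}$$

If $\sigma$ is unknown, this formula cannot be used. Indeed, the pairs $(\mu,\sigma)$ and $(\mu-z\epsilon,\sigma+\epsilon)$ produce the same record.

Imperfect correlation removes the ambiguity. We have

$$Z_i=\varrho Z_{i-1}+\omega\xi_i,\qquad \omega^2=1-\varrho^2\sim\frac{2}{n\delta}, \tag{4}$$

with $z,\xi_1,\dots,\xi_n$ independent standard normal variables. Hence

$$Y_i-Y_{i-1}\approx z(\sigma_i-\sigma_{i-1})+\omega\sigma_i\xi_i .$$

The local scatter of the increments is proportional to $\sigma$. Since (3) depends only on a ratio, we may insert the scatter in place of the error bars.

Three errors result. The part of the noise that is not common to all probes contributes a variance $1/\delta$. The scatter is measured with relative variance $1/n$. Finally, $\sigma$ may have structure of size $n^{-s}$ at the probe spacing, which is mistaken for scatter. This causes a relative bias $n^{-2s}/\omega^2$, of order

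$$\gamma=\delta\,n^{1-2s}.$$

We show next that none of these errors can be avoided.

## 3 Regression with unknown error bars

Let $H^s$ consist of the restrictions to $[0,1]$ of real functions $\sum_k\hat f_ke^{\mathrm i\pi kx}$ with $\sum_k(1+|k|)^{2s}|\hat f_k|^2<\infty$. Let $\|f\|_s^2$ be the infimum of this sum over all extensions. Fix $s\ge1$ and $L$ such that

$$\mathcal S=\Big\{\sigma:\ \|\sigma\|_s<L,\ \ \min\sigma>1/L,\ \ \min_a\|\sigma-X^ta\|_{L^2}>1/L\Big\}$$

is nonempty. The last condition excludes the exceptional case of [1]. The set $\mathcal S$ is open in $H^s$, and its closure $\bar{\mathcal S}$ in $C[0,1]$ is compact. For $\mathcal U\subset\mathcal S$ define

$$\mathcal R(n,\delta;\mathcal U)=\inf_{\hat\beta}\ \sup_{\beta\in\mathbb R^m,\ \sigma\in\mathcal U}\mathbb E|\hat\beta-\beta|^2,$$

where the infimum is over all estimators, including those that use $\delta$.

THEOREM 1. *There are $C$ and $n_0$, depending only on $X,s,L$, such that for all $n\ge n_0$ and $\delta\ge1$ the ratio of $\mathcal R(n,\delta;\mathcal S)$ to (2) lies between $1/C$ and $C$. The upper bound is attained by an estimator that does not use $\delta$.*

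Below, $f_i=f(x_i)$ and $\Delta f_i=f_i-f_{i-1}$. Constants $C$ never depend on $n$ or $\delta$. We use (4) throughout, with $z=Z_0$ and $1/(n\delta)\le\omega^2\le2/(n\delta)$ for $n\ge2$.

### 3.1 The estimator

Fix integers $p\ge s-1$ and $\ell>p+m$. Put $\nu=\ell-p-m$ and $B=\lfloor n/\ell\rfloor$. For $0\le j<B$ let

$$D_jf=(\Delta f_{j\ell+1},\dots,\Delta f_{j\ell+\ell}),\qquad \xi^{(j)}=(\xi_{j\ell+1},\dots,\xi_{j\ell+\ell}).$$

Choose an orthogonal projection $P_j$ of rank $\nu$ that annihilates $D_jf$ whenever $f$ is a covariate or a polynomial of degree at most $p$. The variables $\chi_j=|P_j\xi^{(j)}|$ are independent, with the chi distribution on $\nu$ degrees of freedom. Let $\bar\chi$ be their mean. We measure the local scatter by

$$T_j=|P_jD_jY|/\bar\chi ,$$

which does not depend on $\beta$.

LEMMA 1. *Write $T_j/\omega=\sigma_{j\ell}\chi_j/\bar\chi+r_j$. For $\sigma\in\mathcal S$ and deterministic $|g_j|\le1$,*

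$$\frac1B\sum_j\mathbb Er_j^2\le C(\gamma+n^{-2}+\omega^2),\qquad \mathbb E\Big[(1+z^2)\Big(\frac1B\sum_jg_jr_j\Big)^2\Big]\le C(\gamma^2+n^{-2}+\omega^2).$$

**Proof.** Sample an extension of $\sigma$ at the $2n$ grid points of one period. Its discrete Fourier coefficients are $\tilde\sigma_k=\sum_l\hat\sigma_{k+2nl}$, for $-n<k\le n$. By Cauchy–Schwarz,

$$|k|^{2s}|\tilde\sigma_k|^2\le C\sum_l|k+2nl|^{2s}|\hat\sigma_{k+2nl}|^2 .$$

Since $p+1\ge s$, Parseval's identity gives

$$\sum_i|\Delta^{p+1}\sigma_i|^2\le Cn\sum_k|k/n|^{2s}|\tilde\sigma_k|^2\le Cn^{1-2s}.$$

On each block, $P_jD_j$ has norm at most 2 and vanishes on the kernel of $\Delta^{p+1}$. Hence $\sum_j|P_jD_j\sigma|^2\le Cn^{1-2s}$, and the vectors $a_j=P_jD_j\sigma/\omega$ satisfy $B^{-1}\sum_j|a_j|^2\le C\gamma$.

For $i$ in block $j$,

$$\Delta(\sigma Z)_i=\omega\sigma_{j\ell}\xi_i+Z_{j\ell}\Delta\sigma_i+\big\{\omega(\sigma_i-\sigma_{j\ell})\xi_i+(Z_{i-1}-Z_{j\ell})\Delta\sigma_i-(1-\varrho)\sigma_iZ_{i-1}\big\}.$$

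The term in braces has $L^4$ norm at most $C\omega(|D_j\sigma|+\omega)$. Moreover $B^{-1}\sum_j|D_j\sigma|^2\le Cn^{-2}$, because $\int\sigma'^2\le C$. This term therefore accounts for $C(n^{-2}+\omega^2)$ in both bounds, and we may replace $r_j$ by

$$r_j'=\big(|\sigma_{j\ell}P_j\xi^{(j)}+Z_{j\ell}a_j|-\sigma_{j\ell}\chi_j\big)/\bar\chi .$$

The inequality $|r'_j|\le C|Z_{j\ell}||a_j|$ gives the first bound.

On the range of $P_j$, the function $u\mapsto\mathbb E|\sigma_{j\ell}P_j\xi^{(j)}+u|$ is even. It has bounded second derivatives, being a Gaussian smoothing of a Lipschitz function. Thus

$$\big|\mathbb E[r_j'\mid Z_0,\dots,Z_{j\ell}]\big|\le CZ_{j\ell}^2|a_j|^2 .$$

By Minkowski's inequality these conditional means contribute $C\gamma^2$ to the second bound. The centered $r_j'$ are martingale differences given $z$, so they contribute $C\gamma/n\le C(\gamma^2+n^{-2})$. □

Let $\phi$ be the vector of the first $K$ orthonormal polynomials on $[0,1]$, and write $[f]=B^{-1}\sum_j\phi_{j\ell}f_{j\ell}\in\mathbb R^K$. Set

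$$y=[Y],\qquad \mathsf A=([X_1],\dots,[X_m]),\qquad v=[\sigma],\qquad \hat v=\frac1B\sum_j\phi_{j\ell}T_j .$$

With $\eta=[\sigma(Z-z)]$ and $\zeta=\hat v/\omega-v$, we have the exact identities

$$y=\mathsf A\beta+zv+\eta=\mathsf A\beta+(z/\omega)\,\hat v+(\eta-z\zeta). \tag{5}$$

This suggests using the measured scatter $\hat v$ as one more covariate.

The functions $X^ta+c\sigma$ with $|a|^2+c^2=1$ and $\sigma\in\bar{\mathcal S}$ form a compact subset of $C[0,1]$ that does not contain zero. Polynomial expansions (in $L^2$) and Riemann sums converge uniformly over this set. So for $K$ large, and then $n$ large, the least singular value of $(\mathsf A,v)$ is bounded below on $\mathcal S$. In particular $\operatorname{dist}(v,\operatorname{range}\mathsf A)\ge2c_1|v|$ for some $c_1>0$.

Given a positive definite matrix $\mathsf W$, let $(\hat\beta,\hat c)$ minimize

$$(y-\mathsf Ab-c\hat v)^t\,\mathsf W\,(y-\mathsf Ab-c\hat v) \tag{6}$$

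over $(b,c)$. As a safeguard, we impose $c=0$ if $\operatorname{dist}(\hat v,\operatorname{range}\mathsf A)\le c_1|\hat v|$.

**Proof of the upper bound in Theorem 1.** Let $\mathsf W$, which may be random, have bounded condition number. With $\hat v$ and $\mathsf W$ held fixed, the map $y\mapsto\hat\beta$ is linear, has bounded norm, and sends $\mathsf A\beta$ to $\beta$. If $|\zeta|$ is below a fixed small constant, the safeguard is inactive and the map also annihilates $\hat v$. The two forms of (5) then give

$$|\hat\beta-\beta|\le C\big(|\eta|+|z|\min\{1,|\zeta|\}\big). \tag{7}$$

Since $\mathbb E(Z_i-z)^2\le2/\delta$, we have $\mathbb E|\eta|^2\le C/\delta$. Lemma 1 and the independence of the $\chi_j$ give $\mathbb E[z^2|\zeta|^2]\le C(1/n+\gamma^2)$. Now take $\mathsf W$ to be the identity. □

### 3.2 The lower bound

**Proof of the lower bound in Theorem 1.** When $\sigma$ is known, weighted least squares is minimax. Its covariance $\mathsf V$ satisfies, with $f=\tau X_1$,

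$$1/\mathsf V_{11}\le(\mathsf V^{-1})_{11}=f_0^2+\omega^{-2}\sum_i(f_i-\varrho f_{i-1})^2\le C\delta .$$

This gives the term $1/\delta$. It remains to show that $\mathcal R\ge\epsilon^2/C$ in each of the cases

$$\text{(I)}\quad\epsilon=\kappa n^{-1/2},\qquad\qquad\text{(II)}\quad\epsilon=\kappa\min\{1,\gamma\},$$

where $\kappa$ is a small constant. The constants $C$ below do not depend on $\kappa$.

The ambiguous pairs of Section 2 depend on $z$, whereas the true profile cannot. We therefore construct a box of hypotheses that contains ambiguous pairs for every $z\in[1,2]$.

*Step 1: the hypotheses.* Fix a $C^\infty$ profile $\sigma^0\in\mathcal S$. For $\theta=(\mu,a,b_1,b_2)\in\Theta=[-4\epsilon,4\epsilon]^4$, let $\beta=(\mu,0,\dots,0)^t$ and $\sigma^a=\sigma^0+aX_1$. Put $w=0$ in case (I). In case (II) put

$$w=\frac{M\epsilon+b_1\sigma^0X_1+b_2X_1^2}{(\sigma^a)^2},\qquad M=4\max\big(|\sigma^0X_1|+X_1^2\big),$$

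so that $0\le w\le C\epsilon$. Let $U$ be a random walk independent of $Z$, with $U_0=0$ and independent increments $\Delta U_i\sim N(0,\varrho^{-2i}\omega^2w_i)$. Since $\varrho^{-2n}\le e^2$, the sum $Q=\sum_i(\Delta U_i)^2$ satisfies

$$\mathbb EU_i^2\le\mathbb EQ\le C\kappa n^{1-2s}. \tag{8}$$

The profile under $\theta$ is $\sigma=\sigma^a+G$, where $G$ is the combination of $\cos\pi kx$, $0\le k\le n$, with $G_i=\sigma^a_iU_i$. The discrete Parseval identity and the bound $U_i^2\le nQ$ give

$$\|G\|_s^2\le Cn^{2s-2}\Big(\frac1n\sum_iG_i^2+n\sum_i(\Delta G_i)^2\Big)\le Cn^{2s-1}Q .$$

By (8) and Markov's inequality, the event $\mathcal E=\{\sigma\in\mathcal S,\ \max_i|U_i|\le\frac12\}$ has probability at least $1-C\kappa$.

*Step 2: a Gaussian approximation.* Condition on $z\in[1,2]$ and write $Z_i=\varrho^iz+W_i$, so that $\mathbb EW_i^2\le n\omega^2$. Dropping the product $U_iW_i$ from $Y_i$ leaves

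$$\tilde Y_i=\mu X_1(x_i)+\sigma_i^a\big(\varrho^iz(1+U_i)+W_i\big).$$

Given $U$, the Kullback–Leibler divergence of $Y$ from $\tilde Y$ equals that of the Markov chain $(1+U_i)W_i$ from the chain $W_i$. This is

$$\frac12\sum_i\Big[(1+U_i)^2-1-\log(1+U_i)^2+\frac{\varrho^2(\Delta U_i)^2\,\mathbb EW_{i-1}^2}{\omega^2}\Big].$$

On $\mathcal E$ it is at most $C(\sum_iU_i^2+nQ)$, whose mean is at most $C\kappa n^{2-2s}\le C\kappa$ by (8). By Pinsker's inequality [11], the laws of $Y$ and $\tilde Y$ given $z$ are within $C\sqrt\kappa$ in total variation.

*Step 3: ambiguous pairs.* Given $z$ alone, $\tilde Y$ is a Gaussian Markov chain with mean $\bar y_i=\mu X_1(x_i)+z\varrho^i\sigma_i^a$. Its transition at step $i$ has mean and variance

$$\bar y_i+\varrho q_i(\tilde Y_{i-1}-\bar y_{i-1})\quad\text{and}\quad\omega^2(\sigma_i^a)^2(1+z^2w_i),\qquad q_i=\sigma^a_i/\sigma^a_{i-1}.$$

For $\theta\in\Theta_0=[-\epsilon,\epsilon]^4$ define

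$$\theta'=\Big(\mu-z\epsilon,\ \ a+\epsilon,\ \ b_1-\frac{2\epsilon}{z^2},\ \ b_2-\frac{2a\epsilon+\epsilon^2}{z^2}\Big)\in\Theta .$$

This map is injective and preserves volume. In case (II) it leaves every transition variance exactly unchanged. In case (I) it changes them by factors $1+O(\epsilon)$, which adds at most $Cn\epsilon^2=C\kappa^2$ to the divergence between the two chains.

The means differ by $d_i=\bar y_i'-\bar y_i=-z\epsilon X_1(x_i)(1-\varrho^i)$, so the chains start at the same point. Their transition means differ by

$$(d_i-\varrho q_i'd_{i-1})+\varrho(q_i'-q_i)(\tilde Y_{i-1}-\bar y_{i-1}).$$

The first term is $O(\epsilon\omega^2)$. In the second, $q_i'-q_i=O(\epsilon/n)$ and $\operatorname{Var}\tilde Y_{i-1}\le Cn\omega^2$. The difference thus has mean square at most $C\epsilon^2\omega^2/n$, and the $n$ steps together add $C\epsilon^2$ to the divergence.

Combining this with Step 2, for small $\kappa$ the laws of $Y$ given $z$ under $\theta$ and $\theta'$ are within $1/2$ in total variation.

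*Step 4: averaging.* For any estimator let $\Pi(\theta,z)=\mathbb P_\theta(|\hat\beta_1-\mu|\ge\epsilon/2\mid z)$. Since $|\mu-\mu'|\ge\epsilon$, Step 3 gives

$$\Pi(\theta,z)+\Pi(\theta',z)\ge\tfrac12 .$$

Integrating over $\Theta_0$ shows that the average of $\Pi(\cdot,z)$ over $\Theta$ is at least $4^{-5}$. Hence, for some $\theta$,

$$4^{-5}\,\mathbb P(1\le z\le2)\le\mathbb P_\theta\big(|\hat\beta_1-\mu|\ge\epsilon/2\big)\le\frac4{\epsilon^2}\sup_{\beta,\,\sigma\in\mathcal S}\mathbb E|\hat\beta-\beta|^2+C\kappa .$$

The last step is Chebyshev's inequality, applied conditionally on $U$ on the event $\mathcal E$. A small choice of $\kappa$ completes the proof. □

**Remark.** For $s\ge5/4$ the smallest risk is of order $1/n$, and it is reached for $n\lesssim\delta\lesssim n^{2s-3/2}$. For $1\le s<5/4$ the best correlation length is of order $n^{(4s-2)/3}$, and the risk is of the order of its reciprocal. For $\delta\gtrsim n^{2s-1}$ no estimator is uniformly consistent.

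## 4 Implications for the number of measurements

We now find the counterpart, for unknown error bars, of the variance formula in [1, Theorem 2]. Fix $\sigma^*\in\mathcal S$, let $\tau=1/\sigma^*$, and define

$$F_k=\sqrt2\int_0^1\tau(x)X(x)\cos\pi kx\,dx,\qquad \mathsf I(z)=\sum_{k\ge1}\frac{F_kF_k^t}{\dfrac{2}{\delta\pi^2k^2}+\dfrac{z^2}{2n}}, \tag{9}$$

$$\mathcal V(n,\delta)=\mathbb E\big[\operatorname{trace}\mathsf I(z)^{-1}\big],\qquad z\sim N(0,1).$$

The matrix $\mathsf I(z)$ is positive definite, because $\tau X^ta$ is not constant for any $a\ne0$.

THEOREM 2. *Let $n,\delta\to\infty$ so that $\delta/n$ converges in $[0,\infty]$ and $\gamma^2=o(1/\delta+1/n)$.*

*(a) For every $H^s$-neighborhood $\mathcal U\subset\mathcal S$ of $\sigma^*$,*

$$\liminf\ \mathcal R(n,\delta;\mathcal U)/\mathcal V(n,\delta)\ge1 .$$

*(b) Let $\varepsilon>0$. For $K$ and $\ell$ large enough, the estimator (6), with a weight matrix that uses neither $\sigma$ nor $\delta$, satisfies*

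$$\limsup\ \sup_\beta\mathbb E|\hat\beta-\beta|^2/\mathcal V(n,\delta)\le1+\varepsilon$$

*along every sequence of profiles in $\mathcal S$ that converges uniformly to $\sigma^*$.*

**Remark.** Without the term $z^2/2n$, the matrix (9) equals $\frac\delta2\int(\tau X)'\,((\tau X)')^t$. This is the leading term of the inverse covariance for known error bars, found in [1] for $X=1$. The extra term is what independent noise of variance $z^2/2$, added to each $Z_i$, would contribute to a cosine coefficient.

**Proof.** Let $N=(1/\delta+1/n)^{-1}$, so that $N/\delta\to\alpha\in[0,1]$ and $N/n\to\alpha'=1-\alpha$. Put

$$\lambda_k=\frac{2\alpha}{\pi^2k^2}+\frac{\alpha'z^2}2,\qquad \mathsf J(z)=\sum_{k\ge1}\frac{F_kF_k^t}{\lambda_k}\qquad(z\ne0).$$

We have $\sum_kk^2|F_k|^2<\infty$ and $N\operatorname{trace}\mathsf I(z)^{-1}\le C(1+z^2)$. Dominated convergence gives $N\mathcal V\to\mathbb E\operatorname{trace}\mathsf J(z)^{-1}$.

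*Part (b).* Define the positive definite matrices

$$\Omega_1=\iint\phi(x)\phi(x')^t\sigma(x)\sigma(x')\min(x,x')\,dx\,dx',\qquad\Omega_2=\int\phi\phi^t\sigma^2 .$$

By compactness, their condition numbers are bounded by some $\Lambda$ for $\sigma\in\bar{\mathcal S}$. From now on they are evaluated at $\sigma^*$.

In $L^2$ we have $Z_i-z=\omega\sum_{k\le i}\xi_k+O(1/\delta)$. Together with Lemma 1, this shows that $\sqrt N(\eta,\zeta)$ is, up to $o(1)$ in $L^2$, a sum over blocks of independent centered vectors. These vectors are independent of $z$ and have $L^4$ norms $O(n^{-1/2})$. Their two components are uncorrelated, since one is odd in $\xi^{(j)}$ and the other is even.

By Lyapunov's theorem, $\sqrt N(\eta-z\zeta)$ converges in law, jointly with $z$, to a vector that is conditionally centered normal with covariance

$$\Omega(z)=2\alpha\,\Omega_1+\alpha'\vartheta_\ell z^2\,\Omega_2,\qquad\vartheta_\ell=\ell\,(\nu/\bar\chi^2-1).$$

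Since $\bar\chi^2=\nu-\frac12+O(1/\nu)$, we have $\vartheta_\ell\to\frac12$ as $\ell\to\infty$. The sums have bounded fourth moments, and Lemma 1 controls the remainder with the weight $z^2$. Hence $N(|\eta|^2+z^2|\zeta|^2)$ is uniformly integrable.

Let $\hat c$ come from a first fit with identity weights. By (5), $\omega\hat c\to z$ in probability. Define

$$\hat\Omega=\frac n{B^2}\sum_{j,j'}\phi_{j\ell}\phi_{j'\ell}^tT_jT_{j'}\min(x_{j\ell},x_{j'\ell})+\frac{\hat c^2}{B^2}\Big(1-\frac{\bar\chi^2}\nu\Big)\sum_j\phi_{j\ell}\phi_{j\ell}^tT_j^2 .$$

The law of large numbers and the first bound of Lemma 1 give $N\hat\Omega\to\Omega(z)$ in probability. Take $\mathsf W=\hat\Omega^{-1}$ if $\hat\Omega$ is invertible with condition number below $2\Lambda$, and the identity otherwise. The first alternative has probability tending to one, since $\Omega(z)$ has condition number at most $\Lambda$.

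By Slutsky's lemma, (7) and uniform integrability,

$$N\,\mathbb E|\hat\beta-\beta|^2\to\mathbb E\operatorname{trace}\mathsf V_{K,\ell}(z),$$

where $\mathsf V_{K,\ell}(z)$ is the generalized least squares covariance for $\beta$ in the limit of model (5). The left side does not depend on $\beta$. By the Gauss–Markov theorem,

$$a^t\mathsf V_{K,\ell}(z)a=\min_h\Big\{2\alpha\int_0^1\Big(\int_x^1h\Big)^2dx+\alpha'\vartheta_\ell z^2\int_0^1h^2\Big\},$$

where $h$ ranges over $\sigma^*$ times the polynomials of degree below $K$, subject to $\int h=0$ and $\int h\tau X=a$.

The constraints are continuous and independent. So as $K,\ell\to\infty$ the minimum tends to the infimum over $h\in L^2$, with $\vartheta_\ell$ replaced by $\frac12$. Writing $h=\sqrt2\sum_{k\ge1}h_k\cos\pi kx$, this infimum is

$$\inf\Big\{\sum_k\lambda_kh_k^2:\ \sum_kh_kF_k=a\Big\}=a^t\mathsf J(z)^{-1}a .$$

A fixed admissible $h$ bounds the minima by $C(1+z^2)$, so dominated convergence proves (b).

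*Part (a).* We use the van Trees argument, with a direction of differentiation that depends on $z$. Fix $k_0$. Let $\mathcal G\subset H^s$ be spanned by the covariates and the functions $\sigma^*\cos\pi kx$, $0\le k\le k_0$. Let $\theta$ be linear coordinates for $(\beta,\sigma-\sigma^*)\in\mathbb R^m\times\mathcal G$. Give the coordinates independent prior densities proportional to $\cos^2(\pi N^{1/4}\theta_r/2)$ on $|\theta_r|\le N^{-1/4}$. For large $n$ all the resulting profiles lie in $\mathcal U$. Write $\mathcal L$ for the joint density of $(\theta,Y)$, and regard $z=(Y_0-X(0)^t\beta)/\sigma(0)$ as a function of $(\theta,Y)$.

Fix a coordinate $l$ and a smooth $0\le\psi\le1$, not identically zero, with compact support in $\mathbb R\setminus\{0\}$. Put $a=\psi(z)\mathsf J(z)^{-1}e_l$ and $f=X^ta/\sigma$. Let $\mathcal D$ be the vector field in $\theta$ that changes $\beta$ at rate $a$ and $\sigma$ at rate $u\sigma\in\mathcal G$, where

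$$u=-\frac{\sigma^*}{\sigma}\sum_{k=1}^{k_0}\frac{\alpha'z\,F_k^ta}{2\lambda_k}\sqrt2\cos\pi kx\quad\text{if }\alpha>0,\qquad u=\frac1z\Big(\int\tau X^ta-f\Big)\quad\text{if }\alpha=0 .$$

The field and its divergence are bounded. The prior vanishes on the boundary, so integration by parts in $\theta$, for fixed $Y$, gives

$$\mathbb E\,a_l=\mathbb E\big[(\hat\beta_l-\beta_l)S\big],\qquad S=\mathcal D\log\mathcal L+\operatorname{div}\mathcal D, \tag{10}$$

for every estimator of finite Bayes risk.

Up to a constant, the log-likelihood is $-\sum_{i\ge0}\log\sigma_i-z^2/2-\sum_{i\ge1}\xi_i^2/2$. Also $\mathcal DZ_i=-f_i-u_iZ_i$. Therefore, in $L^2$,

$$S=\sum_{i=1}^n\Big[u_i(\xi_i^2-1)+\frac{\xi_i}\omega\big\{\Delta(f+zu)_i+(1-\varrho)f_{i-1}+(\varrho Z_{i-1}-z)\Delta u_i\big\}\Big]+O(N^{1/4}),$$

where the remainder collects the prior, the divergence and the term $i=0$.

Given $(\theta,z)$, the summands are martingale differences. The last two terms in braces contribute $O(1)$ in $L^2$. Indeed, on the support of $\psi$ the conditional mean square of $\varrho Z_{i-1}-z$ is $O(1/\delta)$, and $\sum_i(\Delta u_i)^2=O(1/n)$. The rest of the sum has conditional variance

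$$2\sum_iu_i^2+\omega^{-2}\sum_i\big(\Delta(f+zu)_i\big)^2 .$$

Divide this by $N$ and let $n\to\infty$, noting that $\sigma\to\sigma^*$ in $H^1$. If $\alpha=0$, then $f+zu$ is constant and the limit is $a^t\mathsf Ja$. If $\alpha>0$, expansion in cosines gives the limit

$$\sum_{k\le k_0}\frac{(F_k^ta)^2}{\lambda_k}+\sum_{k>k_0}\frac{\pi^2k^2(F_k^ta)^2}{2\alpha}.$$

This includes the case $\alpha'=0$, in which $u=0$. In all cases,

$$\limsup\ \mathbb ES^2/N\le\mathbb E\big[\psi(z)(\mathsf J(z)^{-1})_{ll}\big]+o(1)\qquad(k_0\to\infty).$$

The left side of (10) equals $\mathbb E[\psi(z)(\mathsf J(z)^{-1})_{ll}]$. Apply Cauchy–Schwarz to (10), sum over $l$, and bound the Bayes risk by the maximum risk over $\mathcal U$. Letting $k_0\to\infty$ and then $\psi\uparrow1$ proves (a). □

Consider the example of [1], with $X=1$ and $\tau(x)=1+bx$, $b\ne0$. Here $F_k^2=8b^2/(\pi k)^4$ for odd $k$, and $F_k=0$ for even $k$. The partial fraction expansion of $\tanh$ gives

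$$\mathcal V(n,\delta)=\frac2{\delta b^2}\,\mathbb E\Big[\Big(1-\frac{\tanh u}u\Big)^{-1}\Big],\qquad u=\frac{\sqrt{n/\delta}}{|z|}.$$

The prefactor is the asymptotic variance for known error bars. For $n\gg\delta$ it is multiplied by $1+\sqrt{2\delta/(\pi n)}+O(\delta/n)$. For $n\ll\delta$ the variance levels off at $6/(nb^2)$.

With known error bars, [1] found that little is gained by spacing the probes more closely than the correlation length. With unknown error bars, closely spaced probes supply the calibration. By Theorem 1, a risk of order $1/\delta$ is attainable exactly when

$$n\gtrsim\max\{\delta,\ \delta^{3/(4s-2)}\}.$$

By Theorem 2, the constant for known error bars is also recovered when $n$ is of larger order than this.

## 5 Extensions and other considerations

### 5.1 Error bars known up to finitely many parameters

Suppose that $\sigma\in\mathcal S$ lies in a known finite-dimensional space of smooth functions. After enlarging $\ell$, we may require $P_j$ to annihilate the increments of this space as well. Then $a_j=0$ in Lemma 1, and the risk is $O(1/\delta+1/n)$ for all $\delta\ge1$. The deterioration at very large $\delta$ is thus due to the unknown fine structure of the profile.

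The floor $1/n$ needs much less. Case (I) of Section 3.2 uses only the profiles $\sigma^0+aX_1$. When a mean is estimated, one unknown additive offset in the error bars already prevents the minimax risk from vanishing as $\delta\to\infty$ at fixed $n$.

### 5.2 Cases not covered

The lower bound uses $s\ge1$ in Steps 1 and 2, and we do not know the rate for rougher profiles. The proofs also rely on the Gaussian Markov structure (4). They do not cover other correlation functions, or additional instrument noise, which would contaminate the local scatter.

## 6 Summary and discussion

The gain from strong correlations can be obtained from a single record without knowing the error bars or the correlation length. It suffices to measure the local scatter of the data and to include it as a covariate. This procedure attains the minimax rate (2) at every correlation length $\delta\ge1$. Under the conditions of Theorem 2, it also comes arbitrarily close to the optimal constant given by (9).

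The noise that is not shared by all probes has two roles. It limits the accuracy of the fit, and it is also what allows the error bars to be measured. As the correlation length grows, the risk therefore first falls like $1/\delta$, then reaches a minimum set by the number of probes, and finally returns to order one.
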